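# Every Stable Strictly Proper Transfer Function Matrix Has a Quasi-Periodic Physical Realization with only Direct Feedthrough Quantum Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a stable, strictly proper, real rational matrix with even numbers of inputs and outputs. We seek a stable quantum linear system whose signal response is exactly $G$ and whose only noise input is the direct feedthrough field. Auxiliary modes and quasi-periodic modulation of the Hamiltonian and couplings are allowed. For a given group of modulation frequencies, such a system exists if and only if the signature jumps of a frequency response matrix cancel in every coset of the group. Consequently, every such $G$ of McMillan degree $n$ can be implemented with at most $n/2$ basic frequencies, and this bound is sharp. The added noise can at the same time be brought arbitrarily close to the quantum limit. The number of auxiliary modes is finite, but we do not bound it.

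## I. INTRODUCTION

A coherent controller is usually designed as a transfer function and then built from open quantum oscillators. The oscillators must preserve the canonical commutation relations, which forces vacuum noise into the design [1]. If the transfer function is strictly proper, each output field carries one vacuum field directly. The question is whether any further noise fields are needed.

Vuglar and Petersen [2] counted the further fields required by a fixed state-space model. They also showed that none are required if a skew-symmetric Riccati equation has a nonsingular solution. Thien, Vuglar and Petersen [3] related that equation to J-spectral factorization and proposed a determinant test on the frequency response. They asked for a wider notion of realizability under which a frequency response test becomes exact. These results concern time-invariant implementations. Time-varying realizable controllers appear in [4], for finite-horizon optimal control. The least noise that an amplifier must add was found by Caves [5], and a systems-theoretic design attaining it at zero frequency is given in [6].

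Here we keep the signal response time-invariant but let the device be modulated and contain auxiliary modes. For stable, strictly proper transfer functions we prove the following.

1. For each finitely generated group of modulation frequencies, a frequency response test decides whether direct feedthrough noise suffices (Theorem 1).
2. Every such transfer function of degree $n$ passes the test for some group with at most $n/2$ generators (Corollary 1). This includes amplifiers for which no stable time-invariant device of any order works.
3. Removing the further noise fields increases the added noise by an arbitrarily small amount (Theorem 1 and Corollary 3).

Without modulation, the test is a constant signature condition of the kind known for Hermitian matrix polynomials [7], [8]. With modulation, jumps of opposite sign at different frequencies can cancel, much as modes of opposite Krein signature meet in parametric resonance [9]. Other borrowed techniques are credited where they are used.

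Section II sets up the model and the tools. Section III proves the main theorem and its consequences. Section IV gives two examples, and Section V concludes.

## II. BACKGROUND AND PRELIMINARY RESULTS

### A. Modulated Quantum Linear Systems

We write $J$ for a block diagonal matrix, of any even size, with blocks $\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, and put $\mathcal J=iJ$. A star denotes the adjoint. The signature, $\operatorname{sig}$, of a Hermitian matrix is its number of positive eigenvalues minus its number of negative ones.

Let $\Gamma\subset\mathbb R$ be a finitely generated additive group with basis $\alpha=(\alpha_1,\dots,\alpha_d)$. We call the $\alpha_j$ *basic frequencies*. A function is *modulated* if it has the form $f(\alpha t)$ with $f$ continuous on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Thus $d=0$ gives constants and $d=1$ gives periodic functions. Every half-orbit of the flow $\theta\mapsto\theta+\alpha t$ is dense in $\mathbb T^d$.

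We consider the quantum stochastic differential equations
$$
\begin{aligned}
dx&=A(t)x\,dt+B_u(t)\,du+B_v(t)\,dv,\\
dy&=C(t)x\,dt+dv,
\end{aligned}\tag{1}
$$
with real modulated coefficients and $[x,x^T]=2iJ$. The signal input is $u$, and $v$ is a vacuum noise with $dv\,dv^T=(I+iJ)dt$. Let $\Xi(t,\tau)$ be the transition matrix of $A$. *Stable* means that $\|\Xi(t,\tau)\|\le c_1e^{-c_2(t-\tau)}$ for $t\ge\tau$, with $c_2>0$.

### B. Physical Realizability

System (1) arises from a quadratic Hamiltonian and linear coupling operators exactly when
$$
AJ+JA^T+B_uJB_u^T+B_vJB_v^T=0,\qquad B_v=JC^TJ \tag{2}
$$
for all $t$; see [1, Theorem 3.4] and [4]. The Hamiltonian and couplings are then modulated too.

**Standing assumption.** $G(s)$ is a real rational, strictly proper $n_y\times n_u$ matrix with all poles in $\operatorname{Re}s<0$, where $n_y$ and $n_u$ are even and positive. We fix a minimal realization $(A_0,B_0,C_0)$ of order $n$.

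**Definition 1.** A *$\Gamma$-realization* of $G$ is a stable system (1), of any finite order, that satisfies (2) and
$$
C(t)\Xi(t,\tau)B_u(\tau)=C_0e^{A_0(t-\tau)}B_0,\qquad t\ge\tau. \tag{3}
$$

Let $W$ be the input-output operator from $v$ to $y$, acting on $L^2(\mathbb R)$. Then $WW^*$ is the symmetrized covariance of the added noise. Functions of frequency will be identified with Fourier multipliers.

With $G^\sim(s)=G(-s)^T$, define
$$
\Psi=J-GJG^\sim,\qquad M(\omega)=i\Psi(i\omega),\qquad \sigma(\omega)=\operatorname{sig}M(\omega).
$$
We have $M(-\omega)=-\overline{M(\omega)}$ and $M(\infty)=\mathcal J$. Ignoring the finitely many zeros of $\det M$, the function $\sigma$ is therefore an odd step function with even values and bounded support. Its half-jumps
$$
\kappa(\omega)=\tfrac12\big(\sigma(\omega+)-\sigma(\omega-)\big)
$$
are integers with $\kappa(-\omega)=\kappa(\omega)$ and $\sum_\omega\kappa(\omega)=0$.

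**Definition 2.** An *admissible noise spectrum* is a continuous Hermitian function $N(\omega)$ with $N(-\omega)=\overline{N(\omega)}$, $N(\pm\infty)=I$ and $-N\le M\le N$.

Consider a stable time-invariant implementation of $G$ with any number of further vacuum inputs. Its noise transfer function $W_0$ satisfies $W_0\mathcal JW_0^*=M$ on the imaginary axis [10], so $W_0W_0^*$ is admissible. The function $|M|=(M^2)^{1/2}$ is also admissible. Testing on eigenvectors of $M$ gives $\operatorname{tr}N\ge\operatorname{tr}|M|$ for every admissible $N$. Thus $|M|$ is the matrix form of the quantum limit in [5].

As in [2], [3], let $H$ be the following matrix, and let $\mathcal E$ be the associated form:
$$
H=\begin{bmatrix}A_0&-B_0JB_0^T\\-C_0^TJC_0&-A_0^T\end{bmatrix},\qquad 
\mathcal E=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
$$
Let $\mathcal V_\lambda\subset\mathbb C^{2n}$ be the root space of $H$ at $\lambda$. Since $\mathcal EH$ is real and skew-symmetric, $\mathcal V_\lambda$ and $\mathcal V_\mu$ are $\mathcal E$-orthogonal unless $\lambda+\bar\mu=0$. The next lemma is a version of the theory of sign characteristics [7].

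**Lemma 1.** *With $\Phi_J=J-G^\sim JG$, we have $\sigma(\omega)=\operatorname{sig}i\Phi_J(i\omega)$. Moreover, $\kappa(\omega)$ is the signature of $\mathcal E$ on $\mathcal V_{i\omega}$. In particular, $\sum_\omega|\kappa(\omega)|\le2n$.*

*Proof.* The matrices $M$ and $i\Phi_J$ are the two Schur complements of $\begin{bmatrix}\mathcal J&G\\G^*&\mathcal J\end{bmatrix}$, which proves the first statement.

Put $\hat C=[C_0\ \ 0]$ and $P(\omega)=\mathcal E(\omega I+iH)=P_0-\hat C^*\mathcal J\hat C$, where
$$
P_0=\begin{bmatrix}0&\omega I-iA_0^T\\ \omega I+iA_0&-B_0\mathcal JB_0^T\end{bmatrix}.
$$
The matrix $P_0$ is nonsingular with signature zero, and $\hat CP_0^{-1}\hat C^*=G\mathcal JG^*$. The two Schur complements of $\begin{bmatrix}P_0&\hat C^*\\ \hat C&\mathcal J\end{bmatrix}$ give $\operatorname{sig}P=\sigma$.

On $\mathcal V_{i\omega_0}$ the form $P(\omega)$ is singular only at $\omega_0$. Its signature there is that of $\mathcal E$ for $\omega>\omega_0$, and that of $-\mathcal E$ for $\omega<\omega_0$. On the sum of the other root spaces it is nonsingular near $\omega_0$. ∎

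### C. Modulated Operators

We use four classes of real matrix operators on $L^2(\mathbb R)$.

- $\mathcal W$ consists of the operators
$$(Zf)(t)=Df(t)+\int k(\alpha t,r)f(t-r)\,dr$$
with $D$ constant and $k\in L^1(\mathbb R;C(\mathbb T^d))$. We call $D$ the *feedthrough*. The norm $\|D\|+\|k\|_{L^1}$ is complete and submultiplicative, and it dominates the operator norm. Closeness of operators will always refer to this norm. We write $[Z]_+$ for the part of the integral with $r>0$.
- $\mathcal F$ consists of the operators $D+Z_1+Z_2^*$, where each $Z_j$ is the input-output operator of a stable modulated system $(A_j,B_j,C_j)$ without feedthrough.
- $\mathcal S$ consists of the real finite sums $\sum_{\gamma\in\Gamma}f_\gamma\circ e^{i\gamma t}$. Each $f_\gamma$ is a Fourier multiplier that is smooth on $\mathbb R\cup\{\infty\}$, and $f_\gamma(\infty)=0$ for $\gamma\ne0$.
- $\mathcal R$ consists of the members of $\mathcal S$ with rational $f_\gamma$.

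All four classes are closed under sums, products and adjoints. For $\mathcal F$, note that the kernel of $Z_1Z_2^*$ for $t>\tau$ is
$$
C_1(t)\Xi_1(t,\tau)\Big(\int_{-\infty}^\tau\Xi_1(\tau,s)B_1(s)B_2(s)^T\Xi_2(\tau,s)^Tds\Big)C_2(\tau)^T, \tag{4}
$$
and the integral is modulated. The other cases are similar.

A smooth multiplier vanishing at infinity lies in the Sobolev space $H^1$, so it has an $L^1$ kernel. Hence $\mathcal S\subset\mathcal W$. Partial fractions give $\mathcal R\subset\mathcal F\subset\mathcal W$. Finally, $\mathcal R$ is dense in $\mathcal W$, because trigonometric polynomials are dense in $C(\mathbb T^d)$ and decaying exponential polynomials are dense in $L^1$ of a half-line.

We also allow the state of a system to lie in a *modulated subspace* $E_t$. This is the range of an orthogonal projection $\Pi(t)$ such that $\Pi$ and $\dot\Pi$ are modulated. The derivative $\dot x$ is then replaced by $\nabla x=\Pi\dot x$, and the usual identities for adjoints and Gramians remain valid. This does not enlarge $\mathcal F$: adding the decoupled equation $\nabla x'=-x'$ on $E_t^\perp$ gives an ordinary system.

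The following recurrence argument is of a type used in [11].

**Lemma 2.** *The reachable and unobservable subspaces of a stable modulated system are modulated subspaces preserved by $\Xi$. Its input-output operator has a stable realization, on a modulated subspace, that is reachable and observable at every time.*

*Proof.* The reachability Gramian $P(\theta)$ over the infinite past is continuous on $\mathbb T^d$, and its rank does not decrease along the flow. The set where its rank is largest is open, and every backward orbit meets it. So the rank is constant. The Lyapunov equation shows that $\dot P$ is modulated, and hence the range of $P$ is a modulated subspace.

Reversing time treats the observability Gramian. Now restrict the system to the reachable subspace and factor out the unobservable one. ∎

## III. MAIN RESULT

### A. A Modulated J-Spectral Factorization Problem

We shall construct a causal modulated factor $W$ with $WJW^*=\Psi$ and embed it in a stable physical system. The theorem says exactly when this can be done.

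**Theorem 1.** *Let $G$ satisfy the standing assumption, and let $\Gamma\subset\mathbb R$ be a finitely generated group. The following are equivalent.*

*(a) $G$ has a $\Gamma$-realization.*

*(b) For every real $\omega$,*
$$
\sum_{\gamma\in\Gamma}\kappa(\omega+\gamma)=0. \tag{5}
$$

*(c) For every admissible $N$ and every $\varepsilon>0$, $G$ has a $\Gamma$-realization with $WW^*\le N+\varepsilon I$.*

*Proof.* Clearly (c) implies (a). We prove that (b) is necessary for (a) and sufficient for (c).

**Necessity.** Take a $\Gamma$-realization, and let $E_t$ be the reachable subspace of $(A,B_u)$. By (3) and minimality, there is a unique surjection $P_t:E_t\to\mathbb R^n$ with
$$
C(s)\Xi(s,t)x=C_0e^{A_0(s-t)}P_tx,\qquad s\ge t.
$$
Solving for $P_t$ with the observability Gramian of $(A_0,C_0)$ shows that it is modulated. It intertwines the free motions, and it satisfies $P_tB_u=B_0$ and $C_0P_t=C$ on $E_t$. Define
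$$
\tilde L_t=\{(x,\zeta)\in E_t\times\mathbb R^n:\ x'^TJx=(P_tx')^T\zeta\ \text{ for all }x'\in E_t\},
$$
$$
L_t=\{(P_tx,\zeta):(x,\zeta)\in\tilde L_t\}.
$$
Since $J$ is skew-symmetric, $\mathcal E$ vanishes on $L_t$.

Let $K_t$ be the set of $x\in\ker P_t$ with $x'^TJx=0$ for all $x'\in E_t$. The linear map defining $\tilde L_t$ has a cokernel of dimension $\dim K_t$, so $\dim\tilde L_t=n+\dim K_t$. The kernel of $\tilde L_t\to L_t$ is $K_t\times\{0\}$. Thus $\dim L_t=n$.

We next show that
$$
L_t=e^{H(t-\tau)}L_\tau. \tag{6}
$$
Starting from a point of $\tilde L_\tau$, put $p=Jx$ and $\xi=P_tx$, and solve
$$
\dot x=Ax-B_uJB_u^Tp,\qquad \dot\zeta=-C_0^TJC_0\xi-A_0^T\zeta.
$$
The state $x$ remains in $E_t$, and (2) gives $\dot p=-C^TJCx-A^Tp$. For any free motion $x'(t)\in E_t$, the functions $x'^Tp$ and $(P_tx')^T\zeta$ have equal initial values and equal derivatives. Hence $(x,\zeta)$ remains in $\tilde L_t$. In particular $B_u^Tp=B_0^T\zeta$, so $\dot\xi=A_0\xi-B_0JB_0^T\zeta$. This proves (6).

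The subspace $L_t$ depends continuously on the phase $\alpha t$ on the open set where $\dim K_t$ is least. Choose a time with phase in this set, and let $L$ be the complexification of the corresponding subspace.

Write $H=H_1+H_2$, where $H_1$ acts as $i\operatorname{Im}\lambda$ on $\mathcal V_\lambda$. The two terms commute, and $H_2$ has real spectrum. Taking the dominant term of the Plücker coordinates shows that $e^{H_2t}L$ converges, as $t\to\infty$, to an $H_2$-invariant subspace $L_\infty$.

Let $\chi$ be any character of the discrete group $\mathbb R/\Gamma$, and let $U_\chi$ act as $\chi(\operatorname{Im}\lambda)$ on $\mathcal V_\lambda$. Kronecker's theorem gives $t_k\to\infty$ with $\alpha t_k\to0$ in $\mathbb T^d$ and $e^{H_1t_k}\to U_\chi$. By (6) and continuity, $L=U_\chi L_\infty$. The choice $\chi=1$ gives $L=L_\infty$. Therefore $L$ is invariant under $H_2$ and under every $U_\chi$.

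Characters separate cosets. Hence, for each coset $c$, the subspace $L$ is invariant under the spectral projection onto $\mathcal V_c=\bigoplus_{\omega\in c}\mathcal V_{i\omega}$. So $L$ splits along $\mathcal V_c$ and its $\mathcal E$-orthogonal complement, both of which are nondegenerate. Each part of $L$ has at most half the dimension of the space containing it. Since $\dim L=n$, each has exactly half. Thus $\mathcal E$ has signature zero on $\mathcal V_c$, and Lemma 1 gives (5).

**Sufficiency.** Assume (5), and fix $N$ and $\varepsilon$. We construct a square operator from the inputs $(v,u)$ to outputs $(y,z)$, where $z$ has $n_u$ components and is discarded. Claims 1–3 build a noncausal operator by cutting and pasting frequency bands. Claims 4–6 make it finite-dimensional and causal, and Claim 7 turns it into a physical system.

For a channel with $2m$ components, choose an orthonormal basis with $\mathcal Je_a^\pm=\pm e_a^\pm$ and $e_a^-=\overline{e_a^+}$, for $1\le a\le m$. A *slot* $(\nu,a,\pm)$ labels the wave $e^{i\nu t}e_a^\pm$. Its conjugate is $(-\nu,a,\mp)$. By Lemma 1, $|\sigma|\le2m$ for both channels $v$ and $z$.

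**Claim 1.** *For either channel there are a finite set $O=-O$ and sets $\mathcal I(\omega)$ of $2m$ slots, defined for $\omega\notin O$, with the following properties.*

1. *The slots in $\mathcal I(\omega)$ have frequencies in $\omega+\Gamma$, and $m+\sigma(\omega)/2$ of them are positive.*
2. *On each component of $\mathbb R\setminus O$, the set $\mathcal I(\omega)$ translates with $\omega$. On the unbounded components it consists of the slots of frequency $\omega$.*
3. *The sets $\mathcal I(\omega)$ are disjoint and omit only finitely many slots.*
4. *$\mathcal I(-\omega)$ is the conjugate of $\mathcal I(\omega)$.*

*Proof of Claim 1.* Put $h(a,\gamma)=1_{[a,\infty)}-1_{[a+\gamma,\infty)}$. Pairing unit jumps by (5) gives $\sigma/2=\sum_jh(a_j,\gamma_j)$ with $\gamma_j\in\Gamma$. Since $\sigma$ is odd, integration gives $\sum_j\gamma_j=0$.

Work modulo sums of functions $1_K-1_{K+\gamma}$, where $K$ is a bounded interval and $\gamma\in\Gamma$. The class of $h(a,\gamma)$ does not depend on $a$. Also, $h(a,\gamma)+h(a+\gamma,\gamma')=h(a,\gamma+\gamma')$. Hence the class of $\sigma/2$ is zero, that is,
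$$
\sigma/2=\sum_j\big(1_{K_j}-1_{K_j+\beta_j}\big),\qquad \beta_j\in\Gamma.
$$
If $\Gamma=0$, take the sum to be empty. Otherwise choose $\Gamma$-translates $K_j'$ of $K_j$ that are disjoint from each other and from all intervals in the sum.

Initially give each frequency its own $m$ positive slots. For every $j$, transfer one slot from each frequency in $K_j'$ to the corresponding frequency in $K_j$. Then, for every $j$, transfer one slot from each frequency in $K_j+\beta_j$ to the corresponding frequency in $K_j'$. Slots are available in the second round because $m+\sigma/2\ge0$. All choices can be made uniformly on each of finitely many subintervals.

Now $\omega$ holds $m+\sigma(\omega)/2$ positive slots. Give it also the conjugates of those held by $-\omega$. □

The next claim concerns finite matrices depending on a real parameter $\rho$. Let $g(\rho)$ be analytic and $\tilde N(\rho)$ continuous, with
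$$
\tilde M=\mathcal J-g\mathcal Jg^*,\qquad -\tilde N<\tilde M<\tilde N.
$$
Let $S$ and $S'$ be constant Hermitian involutions of equal signature. Their sizes are the numbers of rows and columns of $g$, respectively. A *dilation* is a matrix $T$ with
$$
T=\begin{bmatrix}X&g\\K&V\end{bmatrix},\qquad T(S\oplus\mathcal J)T^*=\mathcal J\oplus S',\qquad XX^*<\tilde N. \tag{7}
$$
Call a function *symmetric* if $f(-\rho)=\overline{f(\rho)}$. The *real case* is that in which $g$ and $\tilde N$ are symmetric, and $\mathcal J,S,S'$ are purely imaginary.

**Claim 2.** *(i) Suppose $\tilde M(\rho)$ is nonsingular with signature $\operatorname{sig}S$ for small $\rho\ne0$. Then there is a smooth dilation near $0$, which is symmetric in the real case. If $\tilde M(0)$ is nonsingular, its value at $0$ can be any given dilation, required to be real in the real case.*

*(ii) Where $\tilde M$ is nonsingular, one can pass smoothly from one smooth dilation to another within an arbitrarily short interval.*

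*Proof of Claim 2.* (i) We first solve $XSX^*=\tilde M$ by the usual extraction of zeros, using induction on the order of $\det\tilde M$ at $0$. If $\tilde M(0)$ is nonsingular, it is congruent to $S$, and
$$
\tilde M(\rho)=Y\tilde M(0)Y^*,\qquad Y=\big(\tilde M(\rho)\tilde M(0)^{-1}\big)^{1/2}. \tag{8}
$$
Otherwise, $\tilde M'(0)$ is not definite on $\ker\tilde M(0)$, since the signature does not jump. Choose a unit vector $k$ in this kernel with $k^*\tilde M'(0)k=0$, and put $D=I+(i\rho-1)kk^*$. Then $D^{-1}\tilde MD^{-*}$ is analytic and has the same signature for $\rho\ne0$. The order of its determinant is lower by two. In the real case $\tilde M(0)$ is imaginary and $\tilde M'(0)$ is real, so $k$ can be chosen real and every factor symmetric.

To obtain the inequality we use norm minimization on an orbit, as in [12]. By congruence, assume $\tilde N(0)=I$. Let $\mathrm U(S)=\{U:USU^*=S\}$. Let $x$ minimize the Frobenius norm on the closure of $X(0)\mathrm U(S)$, using only real $U$ in the real case.

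The Hermitian matrix $Q=x^*x-Sx^*xS$ anticommutes with $S$, so $e^{tQ}\in\mathrm U(S)$. Stationarity along $xe^{tQ}$ gives $\operatorname{tr}Q^2=0$. Thus $x^*x$ commutes with $S$, and
$$
(xx^*)^2=(xSx^*)^2=\tilde M(0)^2<I.
$$
Hence some $XU$ satisfies the inequality near $0$.

The orthogonal complement of the rows of $[X\ \ g]$, for the form $S\oplus\mathcal J$, has the dimension and signature of $S'$. Choose a basis with Gram matrix $S'$ at $\rho=0$. Project it onto the complement at nearby $\rho$, and normalize it by (8). This gives $[K\ \ V]$ and respects symmetry.

(ii) The group $\mathrm U(S)\times\mathrm U(S')$ acts on the first block column and the second block row of $T$. This action is free and transitive on the solutions of the equation in (7). So the two dilations differ by a smooth group-valued function.

Fix $\rho_0$. By polar decomposition, $X_2=X_1e^QU$, where $Q=Q^*$ anticommutes with $S$, and $U$ is unitary and commutes with $S$. For each vector $\eta$, the function $\|e^{tQ}X_1^*\eta\|^2$ is convex in $t$. The inequality therefore holds along $X_1e^{tQ}$ for $0\le t\le1$. The group of such $U$ and the group $\mathrm U(S')$ are connected, and neither changes $XX^*$.

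We thus have a path in the group joining the two dilations at $\rho_0$, along which the strict inequality holds. By compactness it also holds near this path for $\rho$ near $\rho_0$. Traversing the path over a short enough interval gives the transition. □

**Claim 3.** *There is $T_0\in\mathcal S$ with feedthrough $I$ and first block row $[X\ \ G]$ such that*
$$
T_0JT_0^*=J,\qquad XX^*\le N+\tfrac\varepsilon2I,\qquad X^*\Psi^{-1}X=J^{-1}. \tag{9}
$$
*The last identity compares the coefficients of finite sums outside a finite set of frequencies.*

*Proof of Claim 3.* Apply Claim 1 to $v$ and $z$, obtaining $\mathcal I$ and $\mathcal I'$. Enlarge $O$ so that it serves both channels and contains $0$ and the real zeros of $\det M$.

For $\omega\notin O$, consider (7) with $g=G(i\omega)$ and $\tilde N=N(\omega)+\frac\varepsilon2I$. Let $S$ and $S'$ list the signs of the slots in $\mathcal I(\omega)$ and $\mathcal I'(\omega)$. The columns are labelled by $\mathcal I(\omega)$ and by the components of $u$ at frequency $\omega$. The rows are labelled by the components of $y$ at frequency $\omega$ and by $\mathcal I'(\omega)$.

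Near infinity, use Claim 2(i) in the original coordinates, with $\rho=1/\omega$ and $T(0)=I$. By Claim 2, we can then choose a smooth dilation on each component of $(0,\infty)\setminus O$ that agrees with this one for large $\omega$. Use the conjugate dilations at negative frequencies.

It remains to cross the points of $O$. Let $c$ be a coset meeting $O$, and let $\mathcal I_c$ be the set of omitted slots with frequency in $c$. The slots in use form finitely many disjoint open intervals. Each omitted slot is the left end of exactly one such interval and the right end of exactly one. Hence, for small $\rho$ of either sign,
$$
\bigcup_{\omega\in O\cap c}\mathcal I(\omega+\rho)=\mathcal I_c+\rho,
$$
and likewise for $\mathcal I'$.

The direct sum of the problems at the frequencies $\omega+\rho$, for $\omega\in O\cap c$, is therefore a single problem (7). Its matrices $S,S'$ are the same on both sides of $0$, and
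$$
g(\rho)=\bigoplus_{\omega\in O\cap c}G(i(\omega+\rho)).
$$
Solve it near $0$ by Claim 2(i). On each side, join this solution to the direct sum already chosen, using Claim 2(ii).

If $c\ne-c$, use the conjugate solution for $-c$. If $c=-c$, conjugation of labels is an antiunitary involution, and in bases fixed by it we are in the real case. We then take a symmetric local solution, join it for $\rho>0$, and reflect.

Every input label and every output label now belongs to exactly one matrix. Labels move by translations, so these matrices define a real operator $T_0$ on $L^2$. Its entries are smooth and involve only finitely many frequency shifts, all in $\Gamma$. Thus $T_0\in\mathcal S$, and its block from $u$ to $y$ is $G$. The relations (9) hold matrix by matrix. For the last one, use that the block $X$ in (7) is square. □

The next claim is Wiener–Hopf factorization near the identity [13], with a check that the factor is finite-dimensional.

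**Claim 4.** *Let $F=-F^*\in\mathcal F$ have feedthrough $J$ and be sufficiently close to $J$. Then $YFY^*=J$ for some $Y\in\mathcal F$ with feedthrough $I$, and $Y\to I$ as $F\to J$.*

*Proof of Claim 4.* Write $F=J+Z-Z^*$, where $Z$ has a stable realization $(A,B,C)$. By the contraction principle, the equation
$$
QJ=Z-[QJQ^*]_+
$$
has a small causal solution $Q\in\mathcal W$. Then $Y_0=I+Q$ satisfies $Y_0JY_0^*=F$, and $Y=Y_0^{-1}$ is causal by the Neumann series.

From $Y_0J=FY^*$ we get $QJ=[ZY^*]_+$. For $t>\tau$, the kernel of the right side is $C(t)\Xi(t,\tau)$ times a modulated function of $\tau$. So $Q$ has a realization $(A,B',C)$, and $Y-I$ has the realization $(A-B'C,B',-C)$.

To see that the latter is stable, let $\dot x=(A-B'C)x$ on $[\tau,\infty)$. Extending signals by zero, we have $Cx=Y\big(C\Xi(\cdot,\tau)x(\tau)\big)$. Variation of constants then gives $\|x\|_{L^2}\le c|x(\tau)|$, uniformly in $\tau$. For bounded coefficients, such a bound implies uniform exponential stability by Datko's theorem [14]. □

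**Claim 5.** *There is $T_1\in\mathcal F$ with feedthrough $I$ and first block row $[W_1\ \ G]$ such that $T_1JT_1^*=J$ and $W_1W_1^*\le N+\varepsilon I$.*

*Proof of Claim 5.* Let $\psi=\det\Psi$. Hermite interpolation of the coefficients of $X$ at the real zeros of $\psi(i\omega)$ gives $X=X_1+\psi X_2$. Here $X_1\in\mathcal R$, and $X_2\in\mathcal S$ has zero feedthrough. Approximating $X_2$ by a member of $\mathcal R$, we obtain
$$
X'=X+\psi\Delta\in\mathcal R,
$$
where $\Delta\in\mathcal S$ has zero feedthrough and is as small as we wish.

Since $XJX^*=\Psi$, we can write
$$
X'=XQ,\qquad Q=I+JX^*(\operatorname{adj}\Psi)\Delta\in\mathcal S.
$$
By (9), $F=Q^*JQ$ equals $-X'^*\Psi^{-1}X'$. Its coefficients are therefore rational as well as smooth, so $F\in\mathcal R$.

Take $Y$ from Claim 4 and put $U=QY^*$. Then $U^*JU=J$. As $U$ is close to $I$, it is invertible, and so $UJU^*=J$. Set
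$$
W_1=XU=X'Y^*\in\mathcal F.
$$
For small $\Delta$, we have $W_1W_1^*\le\|U\|^2XX^*\le N+\varepsilon I$.

The operator $T_0(U\oplus I)$ preserves $J$. Its first block row $R=[W_1\ \ G]$ lies in $\mathcal F$, and its second block row $R'$ lies in $\mathcal W$. The operator
$$
\pi=I-JR^*J^{-1}R\in\mathcal F
$$
satisfies $\pi JR^*=0$ and $R'\pi=R'$.

Approximate $R'$ by $R''\in\mathcal F$ with the same feedthrough. Then $(R''\pi)J(R''\pi)^*$ is close to $J$, and Claim 4 supplies a factor $Y'$ that normalizes it to $J$. Take $T_1$ with block rows $R$ and $Y'R''\pi$. □

Causality comes from inner-coprime factorization (compare [15]), with an inner factor that commutes with $J$.

**Claim 6.** *The operator in Claim 5 can be chosen causal.*

*Proof of Claim 6.* Let $Z=D+Z_1+Z_2^*\in\mathcal F$ have $2m$ columns. Identify $\mathbb R^{2m}$ with $\mathbb C^m$ so that $J$ is multiplication by $i$. Complexify the state space of $Z_2$, and extend its matrices $A$ and $C$ complex-linearly. The input map $B$ remains real-linear.

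By Lemma 2 we may remove the unobservable part. Normalizing the observability Gramian to $I$ then gives $A+A^*+C^*C=0$. The causal operator $F=(\nabla-A)^{-1}$ therefore satisfies
$$
F+F^*=F^*C^*CF=FC^*CF^*.
$$
It follows that $U=I-CFC^*$ is unitary and that $U^*Z_2=-CF^*B$. Thus $ZU$ is causal. Moreover, $U\in\mathcal F$ is causal, has feedthrough $I$ and commutes with $J$. Taking adjoints and reversing time gives the same result for a factor on the left.

Choose such a $U$ making $W=W_1U$ causal. Then choose a left factor $U'$ making the second block row of $T_1(U\oplus I)$ causal. The operator
$$
T=(I\oplus U')\,T_1\,(U\oplus I)
$$
is causal and preserves $J$. Its block $G$ is unchanged, and $WW^*=W_1W_1^*$. □

The last claim is a modulated counterpart of the frequency domain criterion in [10].

**Claim 7.** *The first block row $[W\ \ G]$ of $T$ is the input-output operator of a stable modulated system (1) satisfying (2).*

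*Proof of Claim 7.* By Lemma 2, $T-I$ has a stable, reachable and observable realization $(A,B,C)$ on a modulated subspace $E_t$. Put
$$
\Theta(t)=\int_{-\infty}^t\Xi(t,s)B(s)JB(s)^T\Xi(t,s)^Tds.
$$
By (4), the kernel of $TJT^*-J$ for $t>\tau$ is $C(t)\Xi(t,\tau)(BJ+\Theta C^T)(\tau)$. This kernel vanishes. Differentiating $\Theta$ and using observability, we get
$$
\nabla\Theta=A\Theta+\Theta A^T+BJB^T,\qquad B=\Theta C^TJ. \tag{10}
$$
These relations are preserved by changes of state variables. Substitution shows that they are also preserved by series connection, with the direct sum of the two matrices $\Theta$.

The matrix $\Theta$ is nonsingular on $E_t$. Indeed, if $\nabla p=-A^Tp$ and $q=\Theta p$, then (10) gives
$$
B^Tp=JCq,\qquad \nabla q=(A-BC)q.
$$
If $q$ vanishes once, then $B^Tp\equiv0$, and reachability gives $p=0$.

We must still make $\Theta$ constant. If $d=0$, a constant change of basis gives $\Theta=J$. Let $d\ge1$. The change $x\mapsto(-\Theta^2)^{-1/4}x$ makes $\Theta^2=-I$. The isometry $x\mapsto(x-i\Theta x)/\sqrt2$ then identifies $E_t$ with a complex modulated subspace of some $\mathbb C^k$, on which $\Theta$ is multiplication by $i$.

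Let $\Pi'$ be the projection onto the orthogonal complement $E_t'$. We fill this complement with passive modes. Choose $\gamma_1,\dots,\gamma_k\in\Gamma$ with mutual distances at least $\ell$, and put
$$
c(t)=\Pi'(t)\,(e^{i\gamma_1t},\dots,e^{i\gamma_kt})^T.
$$
On $E_t'$, consider the system with one complex input $w$,
$$
\nabla x=-\tfrac12cc^*x-cw,\qquad w_{\rm out}=c^*x+w. \tag{11}
$$
It satisfies (10) with $\Theta=i$.

Its free motions obey $\frac d{dt}|x|^2=-|c^*x|^2$. Suppose $|x|=1$ throughout a unit time interval. Then $c^*x=0$ and $\nabla x=0$ there, so $|\dot x|\le\|\dot\Pi'\|$. Integrating the cross terms by parts gives
$$
0=\int|c^*x|^2dt=\int\Big|\sum_je^{-i\gamma_jt}x_j\Big|^2dt=1+O(1/\ell).
$$
The estimate is uniform over initial phases in $\mathbb T^d$, so this is impossible for large $\ell$. By compactness, the time-one maps are uniform strict contractions. Hence (11) is stable.

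Connect (11) in series to one field of the discarded output $z$. The resulting system is stable and has the same output $y$. Its state space is $E_t\oplus E_t'=\mathbb C^k$, with the constant matrix $\Theta=J$. Now (10) yields (2). □

Claims 5–7 give (c), and Theorem 1 is proved. ∎

### B. Frequency Response Conditions

The standing assumption remains in force in the rest of this section.

**Corollary 1.** *Every $G$ of McMillan degree $n$ has a $\Gamma$-realization for some $\Gamma$ with at most $n/2$ basic frequencies. For every $\varepsilon>0$, it can be chosen with $WW^*\le|M|+\varepsilon I$.*

*Proof.* List the frequencies with $\kappa>0$, and separately those with $\kappa<0$, with multiplicity $|\kappa|$. The two lists are symmetric about $0$ and have equal length. At least one of them omits $0$, so this length is even.

Write the lists as $\pm a_1,\dots,\pm a_k$ and $\pm b_1,\dots,\pm b_k$. Lemma 1 gives $4k\le2n$. The group generated by the differences $a_j-b_j$ satisfies (5). Apply Theorem 1 with $N=|M|$. ∎

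**Corollary 2.** *For $\Omega>0$, $G$ has an $\Omega\mathbb Z$-realization if and only if*
$$
\sum_{k\in\mathbb Z}\operatorname{sig}\,i\Phi_J\big(i(\omega+k\Omega)\big)=0\quad\text{for almost every }\omega. \tag{12}
$$
*It has a time-invariant realization in the sense of Definition 1 if and only if $\sigma=0$ almost everywhere.*

*Proof.* The sum in (12) is an odd step function whose jump at $\omega$ is $2\sum_k\kappa(\omega+k\Omega)$. It vanishes exactly when it has no jumps. The same reasoning applies to $\sigma$ when $\Gamma=0$. ∎

In particular, the test of [3], namely $\det\Phi_J(i\omega)>0$ for all $\omega$, is sufficient once auxiliary modes are allowed.

### C. Additional Noise Fields

**Corollary 3.** *Suppose a time-invariant linear plant with state $x_P$ is internally stabilized by a stable time-invariant implementation of $G$. This controller may have any number of vacuum inputs, independent of the plant noise. Let $\Gamma$ satisfy (5), and let $Q\ge0$ and $\eta>0$. Then some $\Gamma$-realization of $G$ stabilizes the plant and increases $\limsup_{t\to\infty}\mathbb E[x_P^TQx_P]$ by at most $\eta$.*

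*Proof.* Apply Theorem 1 with $N$ equal to the noise spectrum of the given controller. By (3), the free response of the new controller enters the original loop as an exponentially decaying disturbance. The plant state therefore decays exponentially, and then so does the controller state.

The maps from the plant noise and the added noise to $x_P$ are unchanged. In steady state, the added noise contributes $\langle h_t,WW^*h_t\rangle$ to the variance of a component of $Q^{1/2}x_P(t)$. Here $h_t$ is a translate of a fixed $L^2$ function. This contribution is at most $\langle h_t,Nh_t\rangle+\varepsilon\|h_t\|^2$. Take $\varepsilon$ small. ∎

When (5) fails, any nonzero modulation reduces the deficit to one field. A further field $w$ has two components. It adds $B_w\,dw$ to the state equation in (1) and $B_wJB_w^T$ to the first equation in (2).

**Corollary 4.** *Let $\Gamma\ne0$. The least number of further vacuum fields in a stable modulated implementation of $G$ is zero if (5) holds, and one otherwise.*

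*Proof.* By Theorem 1, we need only show that one field suffices. Make $n$ even by adding a decoupled stable state if necessary. For a skew-symmetric matrix $S$ and $0<\lambda\in\Gamma$, put
$$
B_w(t)=\sum_{j=1}^n\big[\tfrac12Se_j\ \ e_j\big]e^{j\lambda Jt},
$$
where the $e_j$ are the standard basis vectors. The mean of $B_wJB_w^T$ is $S$. With $\Theta(0)=J$, solve
$$
\dot\Theta=\mathcal D(\Theta)+B_wJB_w^T,\qquad
\mathcal D(\Theta)=A_0\Theta+\Theta A_0^T+B_0JB_0^T-\Theta C_0^TJC_0\Theta.
$$
Rescaling time shows that the mean of $\dot\Theta$ over $[0,2\pi/\lambda]$ is smooth in $(S,1/\lambda)$. At $1/\lambda=0$ it equals $\mathcal D(J)+S$. For large $\lambda$, the implicit function theorem gives an $S$ for which $\Theta$ is periodic and close to $J$.

Put $B_v=\Theta C_0^TJ$. Changing the state by $(\Theta J^{-1})^{-1/2}$ turns $\Theta$ into $J$ and gives the required system. ∎

## IV. EXAMPLES

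### A. Example 1

Consider the detuned phase-insensitive amplifier
$$
G(s)=2\big((s+1)I_2-\delta J\big)^{-1},\qquad \delta>0.
$$
Diagonalizing $J$ gives
$$
\sigma/2=1_{\{|\omega-\delta|<\sqrt3\}}-1_{\{|\omega+\delta|<\sqrt3\}}.
$$
So no stable time-invariant system, of any order, implements $G$ with only direct feedthrough noise. The upward jumps are at $\pm(\delta-\sqrt3)$ and the downward jumps are at $\pm(\delta+\sqrt3)$. By Theorem 1, a $\Gamma$-realization exists exactly when $2\delta\in\Gamma$ or $2\sqrt3\in\Gamma$.

The first case has an explicit solution with two modes. The matrices
$$
\hat A=\begin{bmatrix}-1&0&2&0\\0&-3&0&2\\0&0&-1&0\\0&-2&0&1\end{bmatrix},\quad
\hat B_u=\begin{bmatrix}2&0\\0&1\\0&0\\0&0\end{bmatrix},\quad
\hat B_v=\begin{bmatrix}-2&0\\0&-1\\2&0\\0&0\end{bmatrix},\quad
\hat C=\begin{bmatrix}1&0&0&0\\0&2&0&-2\end{bmatrix}
$$
satisfy (2). All eigenvalues of $\hat A$ equal $-1$, and $\hat C(sI-\hat A)^{-1}\hat B_u=2I/(s+1)$. With $R=e^{\delta Jt}$ of the appropriate size, put
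$$
A=R\hat AR^T+\delta J,\quad B_u=R\hat B_uR^T,\quad B_v=R\hat B_vR^T,\quad C=R\hat CR^T.
$$
These coefficients have period $\pi/\delta$ and satisfy (2). The system is stable, and its signal kernel is $2e^{(-I+\delta J)(t-\tau)}$, as required.

### B. Example 2

The bound in Corollary 1 cannot be lowered. Let $\delta_1,\mu_1,\dots,\delta_k,\mu_k$ be positive and rationally independent, and put
$$
G(s)=\bigoplus_{j=1}^k\sqrt{1+\mu_j^2}\,\big((s+1)I_2-\delta_jJ\big)^{-1},\qquad n=2k.
$$
The upward jumps are at $\pm a_j$ and the downward jumps are at $\pm b_j$, where $a_j=\delta_j-\mu_j$ and $b_j=\delta_j+\mu_j$. These $2k$ numbers are rationally independent.

For each $j$, condition (5) forces $\Gamma$ to contain $a_j+b_{j'}$ or $a_j-b_{j'}$ for some $j'$. The resulting $k$ elements are rationally independent. Hence $n/2$ basic frequencies are necessary. For $k\ge2$, no periodic modulation suffices.

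## V. CONCLUSION AND FUTURE WORK

### A. Conclusion

Direct feedthrough noise suffices for every stable, strictly proper rational transfer function matrix with even input and output dimensions, provided that auxiliary modes and quasi-periodic modulation are allowed. Condition (5) determines exactly which groups of modulation frequencies work. Whenever it holds, the added noise can be kept within an arbitrarily small margin of the quantum limit.

### B. Future Work

The proof gives no bound on the number of modes or on the size of the modulated couplings. Estimating both in terms of $n$ and $\varepsilon$ would matter for experiments. Unstable transfer functions are not covered, and would need a definition based on closed-loop stability.
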